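\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{thmtools,thm-restate}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\Par}{\mathcal P}
\newcommand{\Pnd}{\mathcal P^{\mathrm{nd}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dimfun}{\dim^0_{\mathrm{fun}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}

\title{\bf Explicit homeomorphisms and the stability\\ of shallow ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finkel, Fu, and Wu proved that, for an unbiased shallow ReLU network, combinatorial stability and pattern stability are both equivalent to general position of the first-layer rows. We give a short proof in which the required homeomorphisms are written down by one formula and checked by two estimates. It uses linear algebra and the contraction principle, with no oriented matroids, theorem of the alternative, or subdivision of fans. We also obtain their generators for the ideal of a shallow pattern variety by comparing monomials, and their hierarchy of equivalences without Mandel's theorem. A brief account of their theorem on functional dimension is included, so that all four of their main results are proved in full.
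\end{abstract}

\section*{Introduction}

The hidden neurons of an unbiased ReLU network with parameter $\theta$ cut the input space into cones, which form the canonical polyhedral complex $\mathcal C(\theta)$ \cite{GL}. The activation patterns of the full-dimensional cones form a finite set $\A_\theta$. To any set $\A$ of patterns, Alexandr and Mont\'ufar \cite{AM} attach a variety $U^\A$, whose ideal $J^\A$ consists of the relations among the corresponding linear pieces of the network.

Finkel, Fu, and Wu \cite{FFW} answered four questions about these objects:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For which $\theta$ do $\mathcal C(\theta)$ and $\A_\theta$ survive all small perturbations?
\item What are the equations of $U^{\A_\theta}$?
\item How much is forgotten in passing from $\mathcal C(\theta)$ to $\A_\theta$, and then to $U^{\A_\theta}$?
\item When is $\dim U^{\A_\theta}$ the functional dimension at $\theta$?
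\end{enumerate}
Theorems~\ref{thm:A}--\ref{thm:D} below are their answers, with their lettering; the terminology is recalled in Section~\ref{sec:prelim}. Our main contribution is a simpler proof of the first.

\begin{restatable}[Shallow stability]{maintheorem}{thmA}\label{thm:A}
Fix an architecture $(n_0,n_1,n_2)$ and put $r=\min(n_0,n_1)$. For $\theta=(W_1,W_2)$, three conditions are equivalent:
\begin{enumerate}[label=(\roman*)]
\item combinatorial stability of $\theta$;
\item pattern stability of $\theta$;
\item linear independence of any $r$ rows of $W_1$.
\end{enumerate}
They fail exactly on the zero set of a nonzero polynomial, and so hold on an open dense set of full Lebesgue measure.
\end{restatable}

The substance of Theorem~\ref{thm:A} is (iii)$\Rightarrow$(i), which asks for a continuous family of sign-preserving homeomorphisms. The proof in \cite[Section~2.3]{FFW} first shows that no new chamber appears, using Gordan's theorem and a dependence of minimal support. It then recovers the lower-dimensional faces by Mandel's theorem on oriented matroids. Finally, it splits off $\ker W_1$, subdivides the remaining fan barycentrically, and moves the subdivision with the parameter.

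We construct the homeomorphism directly. For a set $I$ of $r$ neurons, a linear map $B_I$ close to the identity undoes the perturbation of those neurons. We average these maps:
\[
\Phi(x)=\frac{\sum_I p_I(x)\,B_Ix}{\sum_I p_I(x)},
\qquad
p_I(x)=\prod_{k\notin I}(W_1x)_k^2 .
\]
On the hyperplane of neuron $k$, only the maps that treat neuron $k$ correctly receive any weight. No information about chambers or faces is needed in advance, since their persistence follows from the properties of $\Phi$.

For the second question, the \emph{wall graph} $\Gamma_\A$ of $\A\subseteq\{0,1\}^{n_1}$ joins $B,B'\in\A$ by an edge labeled $k$ when $B'-B=e_k$. We write $Y_A$ for the matrix of coordinates indexed by $A$, and $\mathcal R\subseteq\CC^{n_2\times n_0}$ for the matrices of rank at most one.

\begin{restatable}[Shallow generators]{maintheorem}{thmB}\label{thm:B}
Assume that $\Gamma_\A$ is connected and that every label $k\in\{1,\dots,n_1\}$ occurs, say on the edge $A^{k,1}-A^{k,0}=e_k$. Put $\Delta_k=Y_{A^{k,1}}-Y_{A^{k,0}}$, and fix $A_*\in\A$.
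\begin{enumerate}[label=(\roman*)]
\item The following polynomials generate $J^\A$:
\begin{enumerate}[label=(G\arabic*)]
\item for each edge $B'-B=e_k$, the entries of $Y_{B'}-Y_B-\Delta_k$;
\item the entries of $Y_{A_*}-\sum_k(A_*)_k\Delta_k$;
\item all $2\times2$ minors of each $\Delta_k$.
\end{enumerate}
\item The ideal $J^\A$ is prime. The linear map $\iota_\A(V_1,\dots,V_{n_1})=(\sum_kA_kV_k)_{A\in\A}$ is injective on $(\CC^{n_2\times n_0})^{n_1}$ and carries $\mathcal R^{n_1}$ isomorphically onto $U^\A$, which has dimension $n_1(n_0+n_2-1)$.
\end{enumerate}
\end{restatable}

Theorem~\ref{thm:B} answers \cite[Problem~35]{AM} for these pattern sets. The proof in \cite{FFW} identifies the variety, constructs an isomorphism of rings, imports the primality of determinantal ideals from \cite{BV}, and passes to a tensor product. We keep only its use of (G1) and (G2) to eliminate the blocks $Y_A$. One comparison of monomials then gives the ideal, and the variety is read off from its equations.

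For the third question, write $\theta\sim\theta'$ if a renumbering of the neurons within each hidden layer takes $\A_\theta$ to $\A_{\theta'}$. A shallow parameter is \emph{nondegenerate} if the rows of $W_1$ are nonzero and no two are proportional. These parameters form the set $\Pnd_{n_0,n_1,n_2}$.

\begin{restatable}[Comparison of equivalences]{maintheorem}{thmC}\label{thm:C}
For parameters $\theta,\theta'$ of the same architecture, each condition below implies the next:
\begin{enumerate}[label=(\alph*)]
\item combinatorial equivalence of $\theta$ and $\theta'$;
\item $\A_\theta=\A_{\theta'}$;
\item $\theta\sim\theta'$;
\item $|\A_\theta|=|\A_{\theta'}|$, and a permutation of the blocks $Y_A$ takes $U^{\A_\theta}$ onto $U^{\A_{\theta'}}$;
\item $|\A_\theta|=|\A_{\theta'}|$, and an ambient linear automorphism takes $U^{\A_\theta}$ onto $U^{\A_{\theta'}}$;
\item $U^{\A_\theta}$ and $U^{\A_{\theta'}}$ are isomorphic affine varieties.
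\end{enumerate}
The converses behave as follows.
\begin{enumerate}[label=(\roman*)]
\item (b)$\Rightarrow$(a) is true for all shallow parameters and false on $\Par_{3,4,1,1}$.
\item (c)$\Rightarrow$(b) is false on $\Pnd_{2,3,n_2}$ for all $n_2\ge1$.
\item (d)$\Rightarrow$(c) is true on $\Pnd_{n_0,n_1,n_2}$ if $n_0,n_2\ge2$, and false on $\Pnd_{2,5,1}$.
\item (e)$\Rightarrow$(d) is false on $\Pnd_{2,3,n_2}$ for all $n_2\ge2$.
\item (f)$\Rightarrow$(e) is false on $\Pnd_{3,3,n_2}$ for all $n_2\ge1$, because the numbers of blocks can differ.
\end{enumerate}
\end{restatable}

In part (i), a convexity argument replaces both Mandel's theorem and the separate treatment of zero and parallel rows in \cite{FFW}.

For the last question, an input is \emph{$\theta$-generic} if no hidden preactivation vanishes there, and $\A_\theta^{\mathrm{str}}$ is the set of patterns of such inputs. Let $\dimfun(\theta)$ be the largest rank at $\theta$ of a map $\theta'\mapsto(f_{\theta'}(z))_{z\in Z}$, where $Z$ is a finite set of $\theta$-generic inputs. A map with no components has rank zero.

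\begin{restatable}[Functional dimension]{maintheorem}{thmD}\label{thm:D}
Let $\varphi^\A$ denote the parametrization of $U^\A$.
\begin{enumerate}[label=(\roman*)]
\item Every parameter $\theta$, of any depth, satisfies
\[
\dimfun(\theta)=\rank d\varphi^{\A_\theta^{\mathrm{str}}}(\theta)
\le\rank d\varphi^{\A_\theta}(\theta)\le\dim U^{\A_\theta}.
\]
\item The first inequality is an equality if each full-dimensional cell has a $\theta$-generic interior point. A shallow parameter has this property exactly when all rows of $W_1$ are nonzero.
\item If $\theta\in\Pnd_{n_0,n_1,n_2}$ and $W_2$ has $t$ zero columns, then
$\dimfun(\theta)=n_1(n_0+n_2-1)-(n_0-1)t$.
This equals $\dim U^{\A_\theta}$ exactly when $n_0=1$ or $t=0$.
\item In each shallow architecture, both inequalities in (i) are equalities on an open dense set of full measure.
\end{enumerate}
\end{restatable}

Our proof of Theorem~\ref{thm:D} only condenses that of \cite[Section~6]{FFW}.

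The tools used here have precedents. Patching local solutions with a partition of unity is the usual method behind isotopy theorems, and Randell \cite{Randell} used stratified isotopy theory to show that a smooth family of complex arrangements with constant intersection lattice has constant topology. The weights $p_I$ are modeled on Wachspress coordinates \cite{Wachspress}, which give injective maps between convex polygons \cite{FK}. The monomial argument is the standard one for toric ideals \cite[Chapters~4--5]{Sturmfels}. Other pattern sets can be much harder; the case of two patterns is settled in \cite{AGHMY}. The link between independence and shattering is classical \cite{GW}, and the sign argument we use for it also appears in \cite{FFW}. Our convexity argument reproves the realizable case of Mandel's theorem \cite[Theorem~4.2.13]{BLSWZ}, and a similar step for generic affine arrangements occurs in \cite[Proposition~3.12]{IKR}.

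Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:stability}--\ref{sec:dimension} prove the four theorems in order. No result of \cite{FFW} is assumed, and Sections~\ref{sec:stability} and~\ref{sec:generators} are independent of each other.

\section{Preliminaries}\label{sec:prelim}

All definitions agree with those of \cite{FFW}. Norms are Euclidean norms and their operator norms.

\subsection{Networks and activation patterns}

An architecture is a list $(n_0,\dots,n_m)$ of positive integers with $m\ge2$; it is \emph{shallow} if $m=2$. A parameter $\theta=(W_1,\dots,W_m)$ in $\Par_{n_0,\dots,n_m}=\prod_\ell\R^{n_\ell\times n_{\ell-1}}$ defines
\[
f_\theta=W_m\circ\varsigma\circ\cdots\circ\varsigma\circ W_1,
\]
where $\varsigma$ applies $\max(0,\cdot)$ to each coordinate. The coordinates fed into the maps $\varsigma$ are the hidden \emph{preactivations}. Their signs, in $\{-1,0,1\}$, form the \emph{ternary label} of an input. Changing each $-1$ to $0$ gives its \emph{activation pattern}.

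Cutting $\R^{n_0}$ along the zero sets of the preactivations, one layer at a time, produces the polyhedral complex $\mathcal C(\theta)$. Each cell carries the label shared by its relative interior points, and $\A_\theta$ is the set of patterns of full-dimensional cells. The interiors of these cells have dense union, so every nonempty open set contains an input whose pattern lies in $\A_\theta$.

For a shallow parameter we abbreviate $W=W_1$. Its rows are $w_k^\top$, the rows with $k\in I$ form the submatrix $W_I$, and the columns of $W_2$ are $c_k$. Primes refer to a second parameter $\theta'$.

\subsection{Pattern varieties}

For a pattern $A=(A^{(1)},\dots,A^{(m-1)})$, put
\[
M_A(\theta)=W_m\operatorname{diag}(A^{(m-1)})\cdots W_2\operatorname{diag}(A^{(1)})W_1 .
\]
In the shallow case, $M_A=\sum_kA_kc_kw_k^\top$. For a fixed set $\A$ of patterns, $U^\A$ is the complex Zariski closure of the image of $\varphi^\A=(M_A)_{A\in\A}$. Its ideal $J^\A$ lies in the polynomial ring $\CC[\mathbf Y]$ on the entries of $n_m\times n_0$ matrices $Y_A$. Since a polynomial vanishing at all real points is zero, $J^\A$ is the kernel of the substitution $Y_A\mapsto M_A$, with the weights treated as indeterminates.

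\subsection{Two notions of stability}\label{subsec:stability}

Parameters $\theta,\theta'$ are \emph{combinatorially equivalent} if some bijection between their cells preserves dimensions, ternary labels, and the face relation in both directions. Following \cite{GLMW,FFW}, we call $\theta$ \emph{combinatorially stable} if, for $\theta'$ in a neighborhood of $\theta$, such a bijection is induced by a homeomorphism $\Phi_{\theta'}$ of $\R^{n_0}$, with $\Phi_{\theta'}(x)$ jointly continuous in $(\theta',x)$. We call $\theta$ \emph{pattern-stable} if $\A_{\theta'}=\A_\theta$ for all $\theta'$ near $\theta$.

The cells of a shallow parameter are the closures of the nonempty level sets of $x\mapsto\sgn(Wx)$. One cell is a face of another exactly when its label arises from the other's by changing some entries to $0$. The codimension of a cell is the length of a longest chain above it. Hence \emph{shallow parameters with the same set of labels are combinatorially equivalent}. A homeomorphism $\Phi$ of $\R^{n_0}$ satisfying
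\begin{equation}\label{eq:sign}
\sgn\bigl(W'\Phi(x)\bigr)=\sgn(Wx)\qquad\text{for all }x
\end{equation}
matches the level sets and their closures, so it induces this equivalence.

\section{Stability under perturbations}\label{sec:stability}

\subsection{Independence and activation patterns}

The pattern set of a shallow parameter determines which rows are independent.

\begin{lemma}\label{lem:shatter}
The vectors $w_k$, $k\in I$, are linearly independent if and only if every element of $\{0,1\}^I$ is the restriction of a pattern in $\A_\theta$.
\end{lemma}

\begin{proof}
If they are independent, the preimage under $W_I$ of each open orthant is nonempty and open, so it contains an input with pattern in $\A_\theta$. Otherwise $\sum_{k\in I}\lambda_kw_k=0$ with some $\lambda_k>0$. An input $x$ activating exactly those $k\in I$ with $\lambda_k>0$ would give $\sum_k\lambda_kw_k^\top x>0$, which is impossible.
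\end{proof}

\subsection{The averaging formula}

\thmA*

\begin{proof}
The letters $I,J$ range over the $r$-element subsets of $\{1,\dots,n_1\}$. Condition (iii) fails exactly where $\prod_I\det(W_IW_I^\top)=0$. Each factor is a nonzero polynomial because $r\le n_0$. So the last assertion holds for (iii).

\emph{(i)$\Rightarrow$(ii).} Corresponding full-dimensional cells have the same pattern.

\emph{(ii)$\Rightarrow$(iii).} By density, $\A_\theta=\A_{\theta'}$ for some $\theta'$ satisfying (iii). By Lemma~\ref{lem:shatter}, $\theta$ satisfies (iii) too.

\emph{(iii)$\Rightarrow$(i).} Define
\[
p_I(x)=\prod_{k\notin I}(w_k^\top x)^2,
\qquad
g_I(x)=\frac{p_I(x)}{\sum_Jp_J(x)}\,x\quad(x\ne0),
\qquad g_I(0)=0,
\]
where an empty product is $1$. By (iii), a nonzero $x$ is orthogonal to at most $r$ rows, so the denominator is positive. Clearly $\sum_Ig_I(x)=x$.

Each $g_I$ is continuous, smooth away from $0$, and homogeneous of degree one. Its derivative is therefore bounded by its maximum on the unit sphere, so $g_I$ is Lipschitz. For $k\notin I$, it vanishes on the hyperplane $w_k^\perp$, whose distance from $x$ is $|w_k^\top x|/\|w_k\|$. Thus there is a constant $L$, depending only on $W$, with
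\begin{equation}\label{eq:lip}
\|g_I(x)-g_I(y)\|\le L\|x-y\|,
\qquad
\|g_I(x)\|\le L\,|w_k^\top x|\quad(k\notin I).
\end{equation}

Since $W_IW_I^\top$ is invertible, the matrix
\[
B_I=\Id+W_I^\top(W'_IW_I^\top)^{-1}(W_I-W'_I)
\]
is defined and continuous for $W'$ near $W$. It satisfies $W'_IB_I=W_I$, and it equals $\Id$ at $W'=W$. On the open neighborhood of $\theta$ where
\begin{equation}\label{eq:small}
L\sum_I\bigl(\|B_I-\Id\|+\|W'B_I-W\|\bigr)<\tfrac12,
\end{equation}
set
\[
\Phi_{\theta'}(x)=\sum_IB_I\,g_I(x).
\]
This is jointly continuous in $(\theta',x)$.

By \eqref{eq:lip} and \eqref{eq:small}, the map $E=\Phi_{\theta'}-\Id=\sum_I(B_I-\Id)g_I$ is $\frac12$-Lipschitz. The contraction principle gives a unique solution of $x=y-E(x)$ for every $y$, so $\Phi_{\theta'}$ is bijective. Its inverse is $2$-Lipschitz by the triangle inequality. Hence $\Phi_{\theta'}$ is a homeomorphism.

Finally, $W'\Phi_{\theta'}(x)-Wx=\sum_I(W'B_I-W)g_I(x)$, and row $k$ of $W'B_I-W$ is zero when $k\in I$. Therefore
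\[
\bigl|(w'_k)^\top\Phi_{\theta'}(x)-w_k^\top x\bigr|
\le\sum_{I\not\ni k}\|W'B_I-W\|\,\|g_I(x)\|
\le\tfrac12\,|w_k^\top x|
\]
for every $k$ and $x$. This gives \eqref{eq:sign}, including the zero signs, and proves (i).
\end{proof}

\begin{remark}
The constant $\frac12$ may be replaced by any $\varepsilon\in(0,1)$. Then $\Phi_{\theta'}$ preserves every distance and every preactivation up to a factor in $[1-\varepsilon,1+\varepsilon]$. Our maps are rational away from the origin, whereas those of \cite{FFW} are piecewise linear. The definition of stability requires neither property.
\end{remark}

\section{Equations of shallow pattern varieties}\label{sec:generators}

\thmB*

\begin{proof}
(i) Let $K$ be the ideal generated by (G1)--(G3). The substitution $Y_A\mapsto\sum_kA_kc_kw_k^\top$ sends $\Delta_k$ to $c_kw_k^\top$, so it kills $K$. We must show that it is injective on $\CC[\mathbf Y]/K$.

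In this quotient, $Y_A-\sum_kA_k\Delta_k$ is unchanged along edges by (G1) and vanishes at $A_*$ by (G2). By connectedness,
\begin{equation}\label{eq:linear}
Y_A\equiv\sum_kA_k\Delta_k\pmod K\qquad\text{for all }A\in\A.
\end{equation}
So the quotient is spanned by products of entries of the $\Delta_k$. The substitution sends each such product to a monomial:
\[
\prod_i(\Delta_{k_i})_{a_ib_i}\longmapsto\prod_i(c_{k_i})_{a_i}(w_{k_i})_{b_i}.
\]
If two products give the same monomial, then for each $k$ their factors from $\Delta_k$ have the same multiset of row indices and the same multiset of column indices. By (G3), we may exchange the column indices of any two factors from $\Delta_k$, so the two products agree modulo $K$. The quotient thus has a spanning set that maps to distinct monomials. These are linearly independent, so $K=J^\A$.

(ii) As the kernel of a map to a polynomial ring, $J^\A$ is prime. The map $\Delta=(\Delta_k)_k$ is a linear left inverse of $\iota_\A$. By (i) and \eqref{eq:linear}, $U^\A$ is defined by $Y=\iota_\A(\Delta(Y))$ and $\Delta(Y)\in\mathcal R^{n_1}$. Hence $\iota_\A$ and $\Delta$ are inverse isomorphisms between $\mathcal R^{n_1}$ and $U^\A$. Finally, $\mathcal R=\{cw^\top\}$ is irreducible, and where the top left entry is nonzero, the first row and column are free and determine the matrix. So $\dim\mathcal R=n_0+n_2-1$.
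\end{proof}

The next two sections apply this theorem through a standard fact about arrangements, also recorded in \cite[Lemma~3.3]{FFW}.

\begin{lemma}\label{lem:wall}
If $\theta$ is nondegenerate, then $\A_\theta$ satisfies the hypotheses of Theorem~\ref{thm:B}. In particular, $\A_\theta$ spans $\R^{n_1}$.
\end{lemma}

\begin{proof}
The hyperplanes $w_k^\perp$ are distinct. Crossing the $k$th at a point on no other gives an edge labeled $k$. A segment between generic points of two chambers avoids the pairwise intersections, which have codimension two, so it traces a path in the wall graph.
\end{proof}

\section{Equivalence of complexes, patterns, and varieties}\label{sec:hierarchy}

\thmC*

\begin{proof}
A renumbering $p$ of the hidden neurons acts bijectively on parameters, and $M_{p\cdot A}(p\cdot\eta)=M_A(\eta)$ for every parameter $\eta$. This gives (c)$\Rightarrow$(d). The other forward implications are immediate from the definitions.

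\emph{Part (i), shallow networks.} Suppose $\A_\theta=\A_{\theta'}$. By Lemma~\ref{lem:shatter}, $W$ and $W'$ have the same independent sets of rows, and in particular the same zero rows. By symmetry and Section~\ref{subsec:stability}, it suffices to show that each label $X=\sgn(Wx)$ occurs for $W'$. Let $Z=\{k:X_k=0\}$, choose a maximal independent subset $I\subseteq Z$, and consider the convex set
\[
Q=\{y:X_k(w'_k)^\top y>0\text{ for all }k\notin Z\}.
\]
Fix $\sigma\in\{-1,1\}^I$. Since $W_I$ is onto, a small displacement of $x$ has signs $\sigma$ on $I$ and $X$ outside $Z$. These are open conditions, so they hold inside a full-dimensional cell of $\mathcal C(\theta)$. They also hold inside the cell of $\mathcal C(\theta')$ with the same pattern, because the rows involved are nonzero. Thus $W'_IQ$ meets every open orthant of $\R^I$.

A convex set meeting every open orthant contains $0$. Indeed, convex combinations of points whose signs differ only in the first coordinate realize every open orthant of the first coordinate hyperplane, and induction applies. Hence some $y\in Q$ has $W'_Iy=0$. By maximality of $I$ we get $W'_Zy=0$, so $\sgn(W'y)=X$.

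\emph{Part (i), architecture $(3,4,1,1)$.} Fix $W_1\ne0$ and $W_3$, and compare $W_2=0$ with $W'_2=(-1,-1,-1,-1)$. In both networks the second-layer neuron is never active, so the pattern sets agree. Its sign takes the value $-1$ only in the second network, so (a) fails.

\emph{Part (iii), $n_0,n_2\ge2$.} Condition (d) gives a bijection $\pi:\A_\theta\to\A_{\theta'}$ such that $Y_A\mapsto Y_{\pi(A)}$ carries $J^{\A_\theta}$ to $J^{\A_{\theta'}}$. Put $d_k=\pi(A^{k,1})-\pi(A^{k,0})\ne0$. By (G3), $\sum_j(d_k)_jV_j$ has rank at most one whenever all $V_j\in\mathcal R$. Taking two of the $V_j$ to be the matrix units $E_{11},E_{22}$ and the rest zero shows that $d_k$ has only one nonzero entry. So $d_k=\pm e_{p(k)}$ for some $p(k)$. In the same way, \eqref{eq:linear} gives $\pi(A)=\sum_kA_kd_k$. Since $\A_{\theta'}$ spans $\R^{n_1}$, the map $p$ is a permutation. Since $\pi(A^{k,1})$ has no negative entry, every sign is $+$. Thus $\pi$ is a renumbering of neurons.

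\emph{Part (iii), architecture $(2,5,1)$.} We give a geometric form of the example in \cite[Section~5.2]{FFW}. Let $u_1,u_2,u_3\in\R^2$ be unit vectors at mutual angles $2\pi/3$. Given a partition of $\{1,\dots,5\}$ into nonempty sets $S_1,S_2,S_3$, choose pairwise independent $w_k$, with $w_k$ at an angle less than $\pi/6$ from $u_i$ for $k\in S_i$. The pattern near the input $u_i$ is the indicator vector $b_i$ of $S_i$. Every nonzero input is within angle $\pi/3$ of some $u_i$, so it activates all of that $S_i$. The patterns with exactly one active neuron therefore correspond to the parts of size one. Hence part sizes $(1,1,3)$ and $(1,2,2)$ give parameters $\theta\not\sim\theta'$.

In either case, the ten patterns form five complementary pairs $\{b_i,\mathbf1-b_i\}$, with $b_1,b_2,b_3$ as above. They span $\R^5$ and $\mathbf1=b_1+b_2+b_3$, so $b_1,\dots,b_5$ is a basis. The invertible matrix $G$ with $Gb_i=b'_i$ fixes $\mathbf1$, and so maps $\A_\theta$ onto $\A_{\theta'}$. As $n_2=1$, Theorem~\ref{thm:B} gives $U^\A=\{(A^\top V)_{A\in\A}:V\in\CC^{5\times2}\}$ for both pattern sets. The identity $(GA)^\top V=A^\top(G^\top V)$ now yields (d).

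\emph{Parts (ii), (iv), and (v).} The rows $e_1,e_2,e_1+e_2$ in $\R^2$ realize every pattern except $110$ and $001$. In reverse order they omit $011$ and $100$ instead, which proves (ii).

The rows $e_1,e_2,-e_1-e_2$ omit $111$ and $000$. This pattern set is not a renumbering of the first, so (d) fails for $n_2\ge2$ by (iii). Condition (e) holds, because the two maps $\iota_\A$ are linear injections between the same spaces and so differ by an automorphism of the target. This proves (iv).

In $\R^3$, the rows $e_1,e_2,e_1+e_2$ give six patterns, and the rows $e_1,e_2,e_3$ give eight. Both varieties are isomorphic to $\mathcal R\times\mathcal R\times\mathcal R$, which proves (v).
\end{proof}

\section{Functional dimension}\label{sec:dimension}

We use the Jacobian criterion: the Zariski closure of the image of a polynomial map $\CC^D\to\CC^q$ has dimension equal to the largest size of a Jacobian minor that is not identically zero. Thus, for fixed $\A$, we have $\rank d\varphi^\A(\theta)\le\dim U^\A$, with equality outside the zero set of a nonzero real polynomial $P_\A$.

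\thmD*

\begin{proof}
(i) If $z$ is $\theta$-generic with pattern $A$, then $f_{\theta'}(z)=M_A(\theta')z$ for $\theta'$ near $\theta$. Such inputs $z$ form a nonempty open set, so $A\in\A_\theta$ and they include a basis of $\R^{n_0}$. Every evaluation map therefore factors, near $\theta$, as $\varphi^{\A_\theta^{\mathrm{str}}}$ followed by a linear map. That linear map is injective when $Z$ contains such a basis for each $A$. This proves the equality. The inequalities follow from $\A_\theta^{\mathrm{str}}\subseteq\A_\theta$ and the Jacobian criterion.

(ii) The hypothesis gives $\A_\theta^{\mathrm{str}}=\A_\theta$. In a shallow network, a zero row vanishes at every input, while a nonzero row vanishes at no interior point of a full-dimensional cell.

(iii) By (ii) and the injectivity of $\iota_{\A_\theta}$, the functional dimension is the sum over $k$ of the ranks of $(c,w)\mapsto cw^\top$ at $(c_k,w_k)$. The image of this differential is
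\[
\{cw_k^\top:c\in\R^{n_2}\}+\{c_kw^\top:w\in\R^{n_0}\}.
\]
It has dimension $n_2$ if $c_k=0$. Otherwise the two summands meet in a line, and the dimension is $n_0+n_2-1$. Sum over $k$ and compare with Theorem~\ref{thm:B}.

(iv) Remove the parameters with a zero row in $W_1$ and the zero sets of the finitely many polynomials $P_\A$. Then apply (ii).
\end{proof}

\end{document}
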